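# THE LARGE DEVIATIONS OF ERROR PROBABILITY ESTIMATES IN NN DISCRIMINATION OF GAUSSIAN FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\hat R_n$ be Wagner's deleted estimate of the error probability in NN (nearest neighbor) discrimination, and let $R$ be its classical limit. Bai proved that $P(|\hat R_n-R|\ge\varepsilon)\le Ce^{-an}$ for non-atomic observations in $R^d$. We ask what replaces this inequality when the observations are Gaussian elements of a Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. It holds for all label distributions if and only if $\lambda_{i+k}\le\lambda_i/2$ for some $k$ and all $i$. For regularly varying eigenvalues of index less than $-1$ and continuous posterior probabilities, $\hat R_n$ is still strongly consistent, and we determine its tail. For Brownian motion in $L^2[0,1]$, with continuous posterior probabilities and Bayes error $R_-$, we obtain for $0<\varepsilon<R-R_-$

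$$\log\log\frac1{P(\hat R_n\le R-\varepsilon)}=\frac{64}{9\pi^2}\log n+\Big\{\tau\,\Phi^{-1}\Big(\frac{\varepsilon}{R-R_-}\Big)+o(1)\Big\}\sqrt{\log n}.$$

Here $\Phi$ is the standard normal distribution function and $\tau\approx0.29$ is explicit.

## § 1. Introduction

Let $H$ be a real separable Hilbert space of infinite dimension, with norm $|\cdot|$. Let $(X,\theta),(X_1,\theta_1),(X_2,\theta_2),\dots$ be iid. with values in $H\times\{1,\dots,s\}$, $s\ge2$. The law $Q$ of $X$ is always a centered nondegenerate Gaussian measure, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. We write $x=(x_i)$ in the eigenbasis, so that the variables $\xi_i=x_i/\sqrt{\lambda_i}$ are independent and standard normal under $Q$. Balls have positive measure and spheres have measure zero. In particular, distance ties a.s. do not occur.

Denote by $X_{nj}$ the nearest neighbor of $X_j$ among the other points of $X^{(n)}=(X_1,\dots,X_n)$, and by $\theta_{nj}$ its label. Wagner's estimate [1] is

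$$\hat R_n=\frac1n\sum_{j=1}^nI(\theta_j\ne\theta_{nj}).$$

Put $\eta_v(x)=P(\theta=v\mid X=x)$, $\eta=(\eta_1,\dots,\eta_s)$, and

$$e=1-\sum_v\eta_v^2,\qquad e_-=1-\max_v\eta_v,\qquad e_+=1-\min_v\eta_v .$$

Let $R,R_-,R_+$ be the $Q$-integrals of these functions. Then $R_-$ is the Bayes error and $R_-\le R\le R_+$. Moreover $R_-<R$ unless the nonzero $\eta_v(X)$ are a.s. equal to one another.

For non-atomic distributions in $R^d$, Bai [2] showed that every $\varepsilon>0$ admits constants $a>0$, $C<\infty$ with

$$P(|\hat R_n-R|\ge\varepsilon)\le Ce^{-an}\quad\text{for all }n. \tag{1}$$

His proof starts from the fact that one point is the nearest neighbor of boundedly many others. The exponential inequalities in [3], [4, Ch. 24] and [5] use the same fact, and they become void as $d\to\infty$.

In infinite dimension, $E\hat R_n\to R$ for continuous $\eta$ by the argument of Cover and Hart [6]. For measurable $\eta$, consistency is tied to the density theorem [7]. For Gaussian measures that theorem holds in measure if $\lambda_{i+1}/\lambda_i\le q<1$ [8], and it can fail when there are long runs of comparable eigenvalues [9], [10]. These works do not treat the large deviations of $\hat R_n$, and we know of none that does so in infinite dimension.

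We first determine when (1) survives.

**Theorem 1.** *The following are equivalent.*

(a) *There is an integer $k$ such that $\lambda_{i+k}\le\lambda_i/2$ for all $i$.*

(b) *For every measurable $\eta$ and every $\varepsilon>0$, an inequality (1) holds.*

(c) *For every measurable $\eta$, $\hat R_n\to R$ in probability.*

(d) *For $\eta_1\equiv2/3$, $\eta_2\equiv1/3$ and every $\varepsilon>0$, an inequality (1) holds.*

The equivalence of (a) and (c) is the NN counterpart of [8]–[10]. The main new points are (b) and (d).

Condition (a) excludes Brownian motion and every process with polynomially decreasing eigenvalues. Our main result gives the true rate for regularly varying eigenvalues. For $0<\gamma<1$ define

$$\beta=\Big(\frac{\sin\pi\gamma}{\pi\gamma(1-\gamma^2)}\Big)^{1/(1-\gamma)},\qquad
\tau^2=\frac{\gamma\sin\pi\gamma}{\pi(1-\gamma^2)}\int_0^\infty\Big(\min(\beta u,1)-\frac{\beta u}{1+u}\Big)^2\frac{du}{u^{1+\gamma}}, \tag{2}$$

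with $\tau>0$. Euler's product gives $\beta^{1-\gamma}=\prod_{j\ge2}(1-\gamma^2/j^2)$, so $0<\beta<1$.

**Theorem 2.** *Suppose that $(\lambda_i)$ is regularly varying of index $-1/\gamma$, $0<\gamma<1$, and that $\eta$ is continuous. There is a sequence $\Psi_n=(\beta+o(1))\log n$, depending only on the eigenvalues, for which the following hold.*

(i) *For each $\varepsilon>0$, $P(|\hat R_n-R|\ge\varepsilon)\le\exp(-n^{\beta+o(1)})$. Hence $\hat R_n\to R$ a.s.*

(ii) *For $0<\varepsilon<R-R_-$,*

$$\log\log\frac1{P(\hat R_n\le R-\varepsilon)}=\Psi_n+\Big\{\tau\,\Phi^{-1}\Big(\frac\varepsilon{R-R_-}\Big)+o(1)\Big\}\sqrt{\log n}. \tag{3}$$

(iii) *If $\inf_{v,x}\eta_v(x)>0$ and $0<\varepsilon<R_+-R$, then (3) also holds for $P(\hat R_n\ge R+\varepsilon)$, with $R_+-R$ in place of $R-R_-$.*

*If $\lambda_i=ci^{-1/\gamma}(1+o(i^{-1/2}))$ for some $c>0$, one may take $\Psi_n=\beta\log n$.*

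For $\varepsilon>R-R_-$ the lower tail is again at most $Ce^{-an}$, by Lemma 2 below. Thus the nature of the tail changes exactly at the Bayes error.

The reason for (3) is that about $n^\beta$ well placed points approximate $X$ as closely as $n$ random points do. If the sample contains such a set, the labels of that set control $\hat R_n$. This turns out to be the cheapest way to produce a deviation.

The first-order asymptotics of random and of optimal Gaussian quantization are due to Dereich [11] and to Luschgy and Pagès [12], and $\beta$ compares the two. The changes of measure in Lemmas 5–7 follow methods of lossy source coding [13], [14].

## § 2. Some Lemmas

For $0<t<1$, let $B_t(x)$ be the open ball with center $x$ and $Q$-measure $t$. Its radius $r_t(x)$ is 1-Lipschitz in $x$ and tends to $0$ with $t$. For a Borel set $G$ put

$$\omega(G,t)=\sup_{c\in H}Q\{x\in G:\ c\in B_t(x)\},\qquad \hat R_n(G)=\frac1n\sum_{j:\,X_j\in G}I(\theta_j\ne\theta_{nj}).$$

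The letters $C,a$ denote positive constants independent of $n$, which may change from line to line. We use the inequalities of Hoeffding, McDiarmid and Berry–Esseen in their usual forms for independent variables.

The first lemma replaces the degree bound of [2].

**Lemma 1.** *For $0<u<1$ there is $\delta\in(0,u/2)$ with the following property. Let the integer $M$ satisfy*

$$1\le M\le\delta n,\qquad nt\ge1/\delta,\qquad M\omega(G,t)\le\delta. \tag{4}$$

*Then, outside an event of probability at most $2e^{-M}$:*

(i) *at most $un$ indices $j$ satisfy $X_j\in G$ and $X_{nj}\notin B_t(X_j)$;*

(ii) *for every set $S$ of at most $M$ sample points, at most $3un$ indices $j$ satisfy $X_j\in G$ and $X_{nj}\in S$.*

*Proof.* Call the indices in (i) isolated, and let $Y$ be their number. If $Q(U)\le Mt$, the inequality of Markov and the theorem of Fubini give

$$Q\{x\in G:Q(B_t(x)\cap U)>t/2\}\le\frac2t\,Q(U)\,\omega(G,t)\le2\delta .$$

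Put $U_j=\bigcup_{l\le j}B_t(X_l)$ and $U_0=\emptyset$. If $1,\dots,M$ are all isolated, the other $n-M\ge n/2$ points avoid $U_M$. By successive conditioning, this has probability at most

$$E\prod_{j\le M}I_G(X_j)\,e^{-n(Q(U_j)-Q(U_{j-1}))/2}\le(2\delta+e^{-1/(4\delta)})^M .$$

On $\{Y>un\}$ we have $\binom YM\ge(u/2)^M\binom nM$. Therefore

$$P(Y>un)\le\{(2/u)(2\delta+e^{-1/(4\delta)})\}^M\le e^{-M}$$

for small $\delta$.

For (ii), fix $M$ indices and condition on the set $S$ of their points. Each other point lies in $\{x\in G:S\cap B_t(x)\ne\emptyset\}$ with probability at most $\delta\le u/2$. So more than $un$ of them lie there with probability at most $e^{-nu^2/2}$. There are at most $(\exp(1)/\delta)^{\delta n}$ choices of the indices. For small $\delta$, the total exceptional probability is thus at most $e^{-\delta n}\le e^{-M}$.

An index counted in (ii) is one of the $M$ chosen indices, or is isolated, or is one of those just counted. This gives the bound $3un$. ∎

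**Lemma 2.** *For every Borel set $G$ and $u>0$, each of the events*

$$\hat R_n(G)\le\int_Ge_-\,dQ-u,\qquad \hat R_n(G)\ge\int_Ge_+\,dQ+u$$

*has probability at most $3e^{-2nu^2/9}$.*

*Proof.* Join each $X_j$ to $X_{nj}$. The longest edge of a cycle could not join either of its ends to its nearest neighbor. So the resulting simple graph is a forest, and it has a proper coloring with two colors.

Condition on $X^{(n)}$ and on the labels of one color. The variables $I(\theta_j\ne\theta_{nj})$ of the other color are then independent, with means in $[e_-(X_j),e_+(X_j)]$. Apply Hoeffding's inequality, with deviation $un/3$, to each color and to $\sum_jI_G(X_j)e_\pm(X_j)$. ∎

**Lemma 3.** *For $\varepsilon>0$ there is $\delta>0$ with the following property. Let $t_n\to0$, and let $(M_n,G_n,t_n)$ satisfy (4) for all large $n$. If $\eta$ is continuous, or if $\liminf M_n/n>0$, then for large $n$*

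$$P\Big(\Big|\hat R_n(G_n)-\int_{G_n}e\,dQ\Big|\ge\varepsilon\Big)\le Ce^{-aM_n}.$$

*Proof.* We may assume $\varepsilon<1$. Take $u=\varepsilon/13$ and the corresponding $\delta$ of Lemma 1. We omit the subscript $n$ from $M,G,t$.

Choose a fixed closed set $A$ such that $\eta|_A$ is continuous and $Q(A^c)\le M/(2n)$ for large $n$. In the first case take $A=H$, and in the second use Lusin's theorem. Put

$$A_n=\{x\in A:\ \max_v|\eta_v(y)-\eta_v(x)|\le u\ \text{ for all }y\in A\cap B_t(x)\}.$$

These sets are closed and $Q(A_n)\to Q(A)$. Except with probability $Ce^{-an}$, at most $M$ sample points lie outside $A$ and at most $2un$ lie outside $A_n$.

Fix $X^{(n)}$ with these properties and those of Lemma 1. Among the indices with $X_j\in G$, all but $6un$ satisfy $X_j\in A_n$ and $X_{nj}\in A\cap B_t(X_j)$. For these indices,

$$|P(\theta_j\ne\theta_{nj}\mid X^{(n)})-e(X_j)|=\Big|\sum_v\eta_v(X_j)\{\eta_v(X_j)-\eta_v(X_{nj})\}\Big|\le u .$$

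Hence $E(\hat R_n(G)\mid X^{(n)})$ is within $7u$ of $n^{-1}\sum_jI_G(X_j)e(X_j)$.

Let $d_l=\#\{j:X_{nj}=X_l\}$ and $S=\{X_l:d_l>n/M\}$. Since $\sum d_l=n$, we have $\#S\le M$. Delete from $\hat R_n(G)$ the terms with $X_{nj}\in S$. By Lemma 1(ii), this changes the conditionally centered estimate by at most $3u$.

Changing $\theta_l$ alters the remaining sum by at most $c_l=(1+d_lI(X_l\notin S))/n$, and $\sum c_l^2\le4/M$. By McDiarmid's inequality, that sum is within $u$ of its conditional mean except with probability $2e^{-u^2M/2}$.

Finally, $n^{-1}\sum_jI_G(X_j)e(X_j)$ is within $u$ of $\int_Ge\,dQ$ except with probability $2e^{-2nu^2}$. The errors add up to $12u<\varepsilon$. ∎

We turn to the Gaussian estimates. The $\zeta_i$ below are independent standard normal variables.

**Lemma 4.** *Let $V=g+\sum_i(\frac12g_i\zeta_i^2+g_i'\zeta_i)$ be a.s. convergent, with real constants $g,g_i,g_i'$, where $|g_i|\le1$ and $N=\sum g_i^2\ge4$. There is an absolute constant $C$ such that, for all $h$,*

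$$E(e^{V};V\le h)\le Ce^h/\sqrt N .$$

*Proof.* The characteristic function of $V$ at $y$ has modulus at most

$$\prod_i(1+y^2g_i^2)^{-1/4}\le(1+y^2)^{-N/4}.$$

By Fourier inversion, $V$ has a density bounded by $C/\sqrt N$. ∎

Let $\nu$ be a centered Gaussian measure with independent coordinates of variances $\kappa_i\le\lambda_i$. For $\alpha>0$ define

$$\Lambda(x)=-\log\int e^{-\alpha|x-y|^2/2}\nu(dy)=\frac12\sum_i\Big\{\log(1+\alpha\kappa_i)+\frac{\alpha x_i^2}{1+\alpha\kappa_i}\Big\},$$

$$V=\frac\alpha2|x-y|^2,\qquad \nu_x(dy)=e^{\Lambda(x)-V}\nu(dy).$$

Under $\nu_x$ the $y_i$ are independent normal variables, with means $\alpha\kappa_ix_i/(1+\alpha\kappa_i)$ and variances $\kappa_i/(1+\alpha\kappa_i)$. We may therefore write

$$V=\frac12\sum_i(p_i\xi_i-q_i\zeta_i)^2,\qquad p_i^2=\frac{\alpha\lambda_i}{(1+\alpha\kappa_i)^2},\quad q_i^2=\frac{\alpha\kappa_i}{1+\alpha\kappa_i}. \tag{5}$$

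Set $D=\frac12\sum(p_i^2+q_i^2)$ and $N=\sum q_i^4$.

**Lemma 5.** *Given $A,\delta>0$, there is $C=C(A,\delta)$ with the following property. Suppose that all $p_i\le1$, that $\sum p_i^4\le AN$, and that $N\ge C$. Then, for $x$ in a set of $Q$-measure at least $1-\delta$,*

$$\nu(V<h)\ge C^{-1}N^{-1/2}e^{h-\Lambda(x)}\qquad\text{whenever }|h-D|\le A\sqrt N .$$

*Proof.* Under $\nu_x$, the series (5) has mean $D+\frac12\sum p_i^2(\xi_i^2-1)$ and variance $N/2+\sum p_i^2q_i^2\xi_i^2$. The third absolute central moments of its terms add up to at most an absolute constant times $\sum(q_i^4+p_i^2q_i^2|\xi_i|^3)$.

By the inequalities of Chebyshev and Markov, there is $C_1=C_1(A,\delta)$ such that, outside a set of $Q$-measure $\delta$:

- the mean is within $C_1\sqrt N$ of $D$;
- the variance lies in $[N/2,C_1N]$;
- the sum of third moments is at most $C_1N$.

For such $x$, the Berry–Esseen theorem gives

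$$\nu_x(h-T\le V<h)\ge(c_2T-C_2)/\sqrt N,\qquad 0<T\le\sqrt N,$$

where $c_2,C_2>0$ depend only on $A,\delta$. Take $T=(C_2+1)/c_2$ and use $d\nu=e^{V-\Lambda(x)}d\nu_x$. ∎

Two choices of $\nu$ will be needed.

**(A)** Take $\nu=Q$. Put $a_i=\alpha\lambda_i/(1+\alpha\lambda_i)$ and $w_i=a_i(1-a_i)$. Then $q_i^2=a_i$, $p_i^2=w_i$, $N=\sum a_i^2$, and

$$\Lambda(x)=F(\alpha)+D+\frac12\sum_ia_i(\xi_i^2-1),\qquad F(\alpha)=\frac12\sum_i\{\log(1+\alpha\lambda_i)-w_i\}. \tag{6}$$

The function $F$ is continuous and $F(0+)=0$. Both $F$ and $N$ tend to infinity with $\alpha$. From now on $\Lambda,D,N$ refer to this case.

**(B)** Write $\sigma$ for the parameter, and take $\nu=\nu^*$ with $\kappa_i=(\lambda_i-1/\sigma)_+$. Put $b_i=\min(\sigma\lambda_i,1)$ and $\Psi=\frac12\sum\log^+(\sigma\lambda_i)$. Then $p_i^2+q_i^2=b_i$, and the corresponding quantities are

$$\Lambda^*(x)=\Psi+\frac12\sum_ib_i\xi_i^2,\qquad D^*=\frac12\sum_ib_i,\qquad N^*=\sum_i\Big(1-\frac1{\sigma\lambda_i}\Big)_+^2 .$$

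**Lemma 6.** *Let $\alpha\to\infty$ and $\log(1/t)=F(\alpha)+O(\sqrt N)$. Then*

$$0\le\frac\alpha2r_t(X)^2-\Lambda(X)+\log\frac1t\le\frac12\log N+O_P(1).$$

*Proof.* The first inequality is Markov's inequality for $e^{-V}$.

For the second, fix $\delta>0$. By (6), there is $A>1$ such that $|\Lambda(X)-\log(1/t)-D|\le(A-1)\sqrt N$ with probability at least $1-\delta$. With $C=C(A,\delta)$ from Lemma 5, put

$$h=\Lambda(X)-\log(1/t)+\tfrac12\log N+\log C.$$

For large $\alpha$, Lemma 5 shows that the ball $\{V<h\}$ has measure at least $t$, with probability at least $1-2\delta$. On that event $\alpha r_t(X)^2/2\le h$. ∎

**Lemma 7.** *If $N^*\ge4$, then for every real $h$ and $0<t<1$ the set $G=\{x:\Lambda^*(x)-\frac\sigma2r_t(x)^2\ge h\}$ satisfies*

$$\omega(G,t)\le Ce^{-h}/\sqrt{N^*},$$

*where $C$ is an absolute constant.*

*Proof.* Fix $c\in H$ and let $W(x)=\Lambda^*(x)-\frac\sigma2|x-c|^2$. If $x\in G$ and $c\in B_t(x)$, then $W(x)\ge h$. Write $W=W_1+W_2$, where

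$$W_2=\sum_{\sigma\lambda_i\le1}\Big(\sigma c_ix_i-\frac\sigma2c_i^2\Big),\qquad \int e^{W_2}dQ=\exp\Big\{\frac\sigma2\sum_{\sigma\lambda_i\le1}c_i^2(\sigma\lambda_i-1)\Big\}\le1 .$$

The part $W_1$ depends only on the finitely many remaining coordinates. Direct computation shows that $e^{W_1}dQ$ is a probability measure under which these coordinates have the form $x_i=c_i+\zeta_i/\sqrt\sigma$.

In these variables, $-W_1$ is as in Lemma 4, with $g_i=1-1/(\sigma\lambda_i)$. Hence $Q(W_1\ge h')\le Ce^{-h'}/\sqrt{N^*}$ for every $h'$. Since $W_1$ and $W_2$ are independent under $Q$, we may put $h'=h-W_2$ and integrate. ∎

## § 3. The Proof of the Main Results

### Proof of Theorem 1

Condition (a) says that the number of eigenvalues in an interval $(u,2u]$ is bounded uniformly in $u$. Clearly (b) implies (c) and (d).

*(a) implies (b).* For small $t$, choose $\alpha$ with $F(\alpha)=\log(1/t)$, and take $\sigma=\alpha$. By (a), the sum of $\min(\alpha\lambda_i,1/(\alpha\lambda_i))$ over $i$ is bounded uniformly in $\alpha$. Each of

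$$|\log(1+\alpha\lambda_i)-\log^+(\alpha\lambda_i)|,\qquad|a_i-b_i|,\qquad|a_i^2-(1-1/(\alpha\lambda_i))_+^2|$$

is at most twice the $i$-th term of that sum. Thus $\Lambda^*(X)=\Lambda(X)+O_P(1)$ and $N^*=N+O(1)$. By Lemma 6,

$$\Lambda^*(X)-\frac\sigma2r_t(X)^2\ge\log\frac1t-\frac12\log N-O_P(1).$$

Fix $\varepsilon>0$. Lemma 7 now gives a constant $\Gamma\ge1$ and, for all small $t$, sets $G_t$ such that

$$Q(G_t^c)\le\varepsilon,\qquad\omega(G_t,t)\le\Gamma t .$$

Take $\delta$ from Lemma 3, and put $t_n=1/(\delta n)$ and $M_n=\lfloor\delta^2n/\Gamma\rfloor$. Then (4) holds for large $n$, and Lemma 3 applies to every measurable $\eta$. Also, at most $2\varepsilon n$ sample points lie outside $G_{t_n}$, except with probability $e^{-2n\varepsilon^2}$. It follows that $P(|\hat R_n-R|\ge4\varepsilon)\le Ce^{-an}$.

*If (a) fails, so do (c) and (d).* Choose $\alpha=\alpha_k\to\infty$ such that $\#\{i:1<\alpha\lambda_i\le2\}\to\infty$. Let $J$ consist of half of these indices, rounded down. For all these indices $1/4\le a_i^2\le4/9$ and $w_i\ge2/9$. Consequently $\sum_{i\notin J}a_i^2\ge N/3$. Put

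$$t=e^{-F(\alpha)},\qquad A_k=\Big\{y:\ \sum_{i\in J}y_i^2/\lambda_i\le\frac89\,\#J\Big\}.$$

By the law of large numbers, $Q(A_k)\to0$.

Let $Q_x$ be the measure $\nu_x$ of case (A). Under $Q(dx)Q_x(dy)$, the variables $y_i/\sqrt{\lambda_i}$ are independent centered normal. Their variances are $1-w_i$, which is at most $7/9$ for $i\in J$. Hence $Q_X(A_k^c)\to0$ in probability.

Condition on $(y_i)_{i\in J}$ under $Q_x$, and apply Lemma 4 to the other terms of (5). This gives

$$Q(B_t(x)\setminus A_k)\le CN^{-1/2}\exp\Big\{\frac\alpha2r_t(x)^2-\Lambda(x)\Big\}Q_x(A_k^c).$$

By Lemma 6 and bounded convergence, $\pi_k=t^{-1}E\,Q(B_t(X)\setminus A_k)\to0$. Choose $n=n_k$ so that $nt\to\infty$ and $nt\pi_k\to0$. Then

$$P(X_{n1}\notin A_k)\le(1-t)^{n-1}+nt\pi_k\to0. \tag{7}$$

To disprove (c), pass to a subsequence with $\sum Q(A_k)\le1/4$. Let $\theta=1$ on $\bigcup A_k$ and $\theta=2$ elsewhere. Then $R=0$, whereas (7) gives $\liminf E\hat R_{n_k}\ge3/4$.

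For the labels in (d), $R=4/9$. Fix $0<\delta\le1/30$. Along $n=n_k$, with probability tending to one, at most $\delta n$ sample points lie in $A_k$ and at most $\delta n$ indices have $X_{nj}\notin A_k$.

Given such a sample $X^{(n)}$, all its points in $A_k$ have label 1 with probability at least $(2/3)^{\delta n}$. Given this as well, $\hat R_n$ has mean at most $1/3+\delta$. By Markov's inequality, it is then at most $2/5$ with probability at least $1/12$. Thus, for large $k$,

$$P(|\hat R_n-R|\ge2/45)\ge(2/3)^{\delta n}/24 .$$

Since $\delta$ can be arbitrarily small, (d) fails. ∎

### Proof of Theorem 2

*Step 1. Choice of the parameters.* The function $m(\alpha)=\#\{i:\alpha\lambda_i>1\}$ is regularly varying of index $\gamma$. Let $g$ be absolutely continuous, with $g(0)=0$ and $|g'(u)|\le C/(1+u)$. Potter's bounds [15, Theorem 1.5.6] permit dominated convergence in

$$\frac1{m(\alpha)}\sum_ig(\alpha\lambda_i)=\int_0^\infty g'(u)\frac{m(\alpha/u)}{m(\alpha)}\,du\ \longrightarrow\ [g]:=\gamma\int_0^\infty\frac{g(u)}{u^{1+\gamma}}\,du. \tag{8}$$

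With $K=\pi/\sin\pi\gamma$, the values we need are

$$[\log(1+u)]=K,\quad\Big[\frac u{1+u}\Big]=\gamma K,\quad\Big[\frac u{(1+u)^2}\Big]=\gamma^2K,$$

$$[\min(u,1)]=\frac1{1-\gamma},\quad[\log^+u]=\frac1\gamma .$$

For large $n$, choose $\alpha=\alpha_n$ and $\sigma=\sigma_n$ so that

$$F(\alpha)=\log n,\qquad D^*/\sigma=D/\alpha. \tag{9}$$

The second equation is solvable, because $2D^*/\sigma=\sum\min(\lambda_i,1/\sigma)$ decreases continuously to zero in $\sigma$, while $D/\alpha\to0$. By (8),

$$\log n\sim\frac{(1-\gamma^2)K}2\,m(\alpha),\qquad\frac{m(\sigma)}{(1-\gamma)\sigma}\sim\gamma(1+\gamma)K\frac{m(\alpha)}\alpha,\qquad\Psi\sim\frac{m(\sigma)}{2\gamma}.$$

Since $\gamma(1-\gamma^2)K=\beta^{\gamma-1}$, it follows that $\sigma/\alpha\to\beta$. Define $\Psi_n=\Psi$. Then $\Psi_n\sim\beta\log n$, and $D,D^*,N,N^*$ are all of order $\log n$. Write $\ell=\sqrt{\log n}$.

If $\lambda_i=ci^{-1/\gamma}(1+o(i^{-1/2}))$, then $m(\alpha)=(c\alpha)^\gamma+o(\alpha^{\gamma/2})$. Dominated convergence gives

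$$\sum_i g(\alpha\lambda_i)=[g](c\alpha)^\gamma+o(\alpha^{\gamma/2}).$$

The relations above then have relative error $o(1/\ell)$. So $\Psi_n=\beta\log n+o(\ell)$, which accounts for the last assertion of the theorem.

*Step 2. A normal limit.* Put $t_+=(\log n)/n$ and $t_-=1/(n\log n)$. For either choice of $t$, Lemma 6 together with (6) and (9) gives

$$\frac\sigma2r_t(X)^2=D^*+\frac\sigma{2\alpha}\sum_ia_i(\xi_i^2-1)+o_P(\ell). \tag{10}$$

Hence

$$\Lambda^*(X)-\frac\sigma2r_t(X)^2=\Psi+\tau\ell Z_n(X)+o_P(\ell), \tag{11}$$

where

$$Z_n=\frac1{2\tau\ell}\sum_i\Big(b_i-\frac\sigma\alpha a_i\Big)(\xi_i^2-1).$$

Let $g(u)=\min(\beta u,1)-\beta u/(1+u)$. Uniformly in $i$,

$$b_i-(\sigma/\alpha)a_i=g(\alpha\lambda_i)+o(1)\min(\alpha\lambda_i,1).$$

Applying (8) to $g^2$ and using (2), we obtain $\operatorname{Var}Z_n\to1$. The coefficients of $Z_n$ are uniformly $O(1/\ell)$. So $Z_n$ is asymptotically standard normal, and asymptotically independent of any fixed finite set of coordinates. Approximating in $L^1(Q)$ by functions of finitely many coordinates, we get for every bounded Borel $f$ and real $z$

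$$\int_{\{Z_n\le z\}}f\,dQ\to\Phi(z)\int f\,dQ. \tag{12}$$

*Step 3. Upper bounds for the probabilities.* Fix $z$ and put

$$M=\lfloor e^{\Psi+z\tau\ell}\rfloor,\qquad G=\Big\{x:\ \Lambda^*(x)-\frac\sigma2r_{t_+}(x)^2\ge\Psi+z\tau\ell\Big\}.$$

Lemma 7 gives $M\omega(G,t_+)\to0$. Also $M/n\to0$ and $nt_+\to\infty$, so (4) holds eventually for each fixed $\delta$.

Apply Lemma 3 to $G$ and Lemma 2 to $G^c$. For every $u>0$, outside an event of probability $Ce^{-aM}$,

$$R-\int_{G^c}(e-e_-)\,dQ-2u\le\hat R_n\le R+\int_{G^c}(e_+-e)\,dQ+2u .$$

By (11) and (12), the two integrals tend to $\Phi(z)(R-R_-)$ and $\Phi(z)(R_+-R)$. Taking $z$ sufficiently negative and $u$ small proves (i).

More precisely, whenever $\Phi(z)(R-R_-)<\varepsilon$, we have

$$\log\log\frac1{P(\hat R_n\le R-\varepsilon)}\ge\Psi+z\tau\ell-O(1). \tag{13}$$

The same bound holds for the upper tail whenever $\Phi(z)(R_+-R)<\varepsilon$.

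*Step 4. A small set of competing points.* Fix $z<z'$ and put

$$M=\lceil e^{\Psi+z'\tau\ell}\rceil,\qquad r(x)=r_{t_-}(x),\qquad\rho=\sigma^{-1/2}/\log n .$$

By (10), $r(X)>\rho$ with probability tending to one, and

$$\frac\sigma2(r(X)-\rho)^2=\frac\sigma2r(X)^2+o_P(1)=D^*+O_P(\ell).$$

Lemma 5 applies in case (B), since $\sum p_i^4\le\sum b_i=O(N^*)$. Write $B(x,r)$ for the open ball of radius $r$ about $x$. Lemma 5 and (11) yield

$$\log\nu^*\big(B(X,r(X)-\rho)\big)\ge-\Psi-\tau\ell Z_n(X)-o_P(\ell).$$

Draw $c_1,\dots,c_M$ independently from $\nu^*$. Because $z'>z$, the expected $Q$-measure of the set

$$\{x:\ Z_n(x)\le z,\ \min_l|x-c_l|\ge r(x)-\rho\} \tag{14}$$

tends to zero.

Under $\nu^*$, the sum $\sum_ic_{l,i}^2/\lambda_i$ is dominated by a chi-square variable with $m(\sigma)=O(\log n)$ degrees of freedom. It exceeds $(\log n)^2$ with probability $o(1/n)$. We can therefore fix $c_1,\dots,c_M$ such that (14) has measure $o(1)$ and all these sums are at most $(\log n)^2$.

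The Cameron–Martin formula, symmetry and Jensen's inequality give

$$Q(B(c_l,\rho))\ge e^{-(\log n)^2/2}\,Q(B(0,\rho)).$$

Let $d\ge1$ be the least integer with $\sum_{i>d}\lambda_i\le\rho^2/4$. By regular variation, $\sigma$, $1/\rho$ and $d$ are bounded by powers of $\log n$. Markov's inequality for the coordinates beyond $d$ gives

$$Q(B(0,\rho))\ge\frac12\prod_{i\le d}P\Big(\lambda_i\xi_i^2<\frac{\rho^2}{2d}\Big)\ge\frac12\Big(\frac{a\rho}{\sqrt d}\Big)^d .$$

Consequently, for large $n$ and all $l$,

$$Q(B(c_l,\rho))\ge\exp\{-(\log n)^C\}. \tag{15}$$

*Step 5. Lower bounds for the probabilities.* Suppose that $\Phi(z)(R-R_-)>\varepsilon$. Let $\mathcal E$ be the event that, for every $l\le M$,

$$X_l\in B(c_l,\rho),\qquad\eta_{\theta_l}(X_l)=\max_v\eta_v(X_l).$$

A most probable label has probability at least $1/s$. So (15) gives $P(\mathcal E)\ge\exp\{-M(\log n)^C\}$. Given $\mathcal E$, the other $n-M$ pairs are still iid. with their original law.

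Consider an index $j>M$, conditionally on $\mathcal E$. Since $n-M\to\infty$, we have $|X_j-X_{nj}|\to0$ in probability. Condition further on $X^{(n)}$ and $\theta_1,\dots,\theta_M$. By continuity of $\eta$, the probability of $\theta_j\ne\theta_{nj}$ is then

- $e_-(X_j)+o_P(1)$ if $X_{nj}\in\{X_1,\dots,X_M\}$;
- $e(X_j)+o_P(1)$ otherwise.

With probability at least $1-1/\log n$, the ball $B_{t_-}(X_j)$ contains no other point of index greater than $M$. If $Z_n(X_j)\le z$ and $X_j$ is outside (14), that ball does contain one of $X_1,\dots,X_M$. When both happen, the first alternative occurs.

Using $e_-\le e$, $M/n\to0$ and (12), we obtain

$$E(\hat R_n\mid\mathcal E)\le R-\Phi(z)(R-R_-)+o(1).$$

By Markov's inequality, $P(\hat R_n\le R-\varepsilon\mid\mathcal E)$ stays bounded away from zero. Thus

$$\log\log\frac1{P(\hat R_n\le R-\varepsilon)}\le\Psi+z'\tau\ell+O(\log\log n). \tag{16}$$

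In (13) let $z$ increase to $\Phi^{-1}(\varepsilon/(R-R_-))$. In (16) let $z$ and $z'$ decrease to the same value. This proves (ii).

For (iii), define $\mathcal E$ with a least probable label instead. The assumption $\inf\eta_v>0$ preserves the lower bound for $P(\mathcal E)$. The first alternative now gives $e_+(X_j)+o_P(1)$, and hence

$$E(1-\hat R_n\mid\mathcal E)\le1-R-\Phi(z)(R_+-R)+o(1).$$

Apply Markov's inequality to $1-\hat R_n$ and combine the result with Step 3. Theorem 2 follows. ∎

**Remark 1.** Continuity of $\eta$ cannot be omitted from Theorem 2. Its eigenvalues violate (a), so by Theorem 1 even weak consistency fails for some measurable $\eta$. The bias of the coin in (d) is also necessary. For two equally likely labels independent of $X$ we have $R_-=R=R_+$, and Lemma 2 gives (1) for any eigenvalues.

**Remark 2.** The exponent $\beta$ does not depend on the labels, and it takes every value in $(0,1)$ as $\gamma$ varies. The level $\varepsilon$ enters (3) only through the second term. The following example is the one announced in the abstract.

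**Example 1.** Let $X$ be standard Brownian motion in $L^2[0,1]$, so that $\lambda_i=\pi^{-2}(i-\frac12)^{-2}$. Then $\gamma=1/2$, the last assertion of Theorem 2 applies, and (2) gives

$$\beta=\frac{64}{9\pi^2}=0.7205\ldots,\qquad\tau\approx0.29 .$$

For continuous $\eta$ and $0<\varepsilon<R-R_-$, parts (i) and (ii) together yield

$$P(|\hat R_n-R|\ge\varepsilon)=\exp\{-n^{64/(9\pi^2)+o(1)}\}.$$

This holds already for labels drawn independently of the curves with probabilities $2/3$ and $1/3$, for every $0<\varepsilon<1/9$.
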